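# Polynomially Convergent Perceptron-Like Algorithms with Rules Controlled by the Record of Mistakes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning rules that see nothing of a separable set of $m$ patterns except which patterns are misclassified. Let $K$ be the squared ratio of radius to margin, which may be exponential in the size of the data. Learning rates that depend only on the number of mistakes need $\Omega(K)$ updates, already in three dimensions. In contrast, Rosenblatt's Perceptron converges in $O(m^5\log(mK))$ epochs when its learning rate, and nothing else, is controlled by the record of mistakes. If the rule may also reweight the patterns, a fraction $1-\delta$ of the maximum margin is reached in $O(m^2\log(K/\delta))$ trials, even when each trial reveals only the index of one adversarially chosen mistake. For $K$ larger than a fixed power of $m$ we prove a matching lower bound $\Omega(m^2\log K)$ for all randomised rules.

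## 1. Introduction

The Perceptron (Rosenblatt, 1958) separates patterns of radius $R$ and margin $\gamma$ after at most $K=R^2/\gamma^2$ updates (Novikoff, 1962). Since $K$ can be exponential in the bit size of the data, this is not a polynomial bound, and exponentially long runs do occur (Minsky & Papert, 1969). The guarantees for variants that approximate the maximum margin are likewise at least of order $K$ (Gentile, 2001; Li & Long, 2002; Panagiotakopoulos & Tsampouka, 2012). Smoothing gives $O(\sqrt{K\log m})$ passes (Soheili & Peña, 2012). Cutting planes (Maass & Turán, 1994) and rescaling (Dunagan & Vempala, 2008) give a logarithmic dependence on $K$. These faster methods compute with the numerical values of the patterns and depart from the plain Perceptron update.

With MICRA, Tsampouka and Shawe-Taylor (2007) showed that the effective learning rate and the misclassification condition can be driven by a mistake counter alone and still lead to the maximum margin. This raises the question of how fast a learner steered by its mistakes can be. We find an exponential gap between the *number* of mistakes and their *record*, meaning the list of which patterns were misclassified. Predetermined step sizes accelerate smooth gradient descent (Altschuler & Parrilo, 2025), but in the worst case they leave Novikoff's bound intact. Rates chosen from the record make the number of Perceptron updates polynomial. We also determine the optimal number of trials for record-controlled rules at small margins.

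The closest earlier work is the trial-and-error model of Bei, Chen and Zhang (2013; 2015), in which an oracle names a violated constraint without revealing it. They proved that linear programs with $m$ hidden constraints and $n$ variables need $\Omega(m^{\lfloor n/2\rfloor})$ trials. For problems that always have a solution, such as Nash equilibria, they obtained polynomially many trials by running the ellipsoid method on the unknown input. We borrow this idea and apply it to the Gram matrix. The new steps are carrying it out with irreversible Perceptron updates, extending it to the maximum margin, and proving the resulting bound optimal.

Section 2 fixes the setting and shows the limits of counting. Sections 3 and 4 present the two algorithms, Section 5 proves the lower bound, and Section 6 concludes.

## 2. Perceptron-Like Algorithms and Their Mistakes

We are given patterns $y_1,\dots,y_m$, $m\ge2$, in a real inner product space. They are augmented and reflected in the usual way, so a weight vector $a$ separates them if $a\cdot y_k>0$ for all $k$. We put

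$$R=\max_k\|y_k\|,\qquad \gamma=\max_{\|u\|=1}\min_k u\cdot y_k>0,\qquad K=R^2/\gamma^2,$$

and write $u$ for the maximiser and $G$ for the Gram matrix.

For a positive semidefinite matrix $E$, let $g(E)$ be the minimum of $\alpha^TE\alpha$ over probability vectors $\alpha$. The function $g$ is concave and nonnegative, and $g(G)=\gamma^2$ by duality. Vectors $x_k$ with Gram matrix $E$ satisfy

$$\Big\|\sum_k\alpha_kx_k\Big\|\ge\sqrt{g(E)}\,\|\alpha\|_1\qquad\text{for }\alpha\ge0. \tag{1}$$

A Perceptron-like algorithm (PLA) starts from $a=0$. When a presented pattern satisfies $a\cdot y_k\le C\|a\|$, a mistake occurs and the algorithm sets $a\leftarrow a+\eta y_k$, possibly rescaling $a$ afterwards. Both $C\ge0$ and $\eta>0$ may vary during the run. MICRA is a PLA. By *Rosenblatt's Perceptron* we mean the case $C=0$ without rescaling. An *epoch* presents every pattern once, in an arbitrary order.

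For $0<\gamma\le1/20$ consider

$$s_\pm=(\pm1,\,6\gamma,\,\gamma),\qquad z_\pm=(\pm1,\,-2\gamma,\,\gamma).$$

Their convex hull contains $(0,0,\gamma)$, so their margin is $\gamma$, and $R^2\le1.1$.

**Theorem 1** *At least $K/330$ updates precede separation in each of the following cases.*

*(a) Any PLA is run on these four patterns, which are scanned in the order $s_+,s_-,z_+,z_-$, restarting after every update.*

*(b) Rosenblatt's Perceptron is run on $z_\pm$ and 15 copies of each of $s_\pm$, with any rates $\eta_t$ depending only on the number $t$ of mistakes and a suitable order in each epoch.*

**Proof** Rescalings can be absorbed into later rates, so we omit them. Write $a=(x,h,\gamma L)$, where $L$ is the sum of the rates so far and $|h|\le6\gamma L$. Call the state *narrow* if $|x|\le37\gamma^2L$. In any other state, $a\cdot s_\pm$ and $a\cdot z_\pm$ have the sign of $\pm x$. Let

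$$\Phi=\frac h{2\gamma}+2|x|-L.$$

An update with $s_\pm$ does not decrease $\Phi$. An update with $z_\pm$ decreases it by at most $4\min\{|x|,\eta\}$, hence by at most $148\gamma^2L$ in a narrow state. If $a\cdot z_\pm>0$ for both signs, then $|x|+2\gamma h<\gamma^2L$, and so $\Phi<-3L/4$.

In case (a), $z_\pm$ is reached only when $a\cdot s_+$ and $a\cdot s_-$ are both positive, hence only in narrow states.

In case (b), suppose by symmetry that an epoch starts with $x\ge0$. Present $z_+$ first. It causes an update only if the state is narrow.

- If presenting some $j\in\{0,\dots,15\}$ copies of $s_-$ would now produce a narrow state or $x\le0$, present them and then $z_-$. Again $z_-$ causes an update only in a narrow state.
- Otherwise present the 15 copies together with $z_-$, placing $z_-$ where it receives the smallest of the next 16 rates. All 16 presentations are mistakes, since $s_-$ and $z_-$ act identically on $(x,L)$. The loss in $\Phi$ is at most a quarter of the sum of these rates.

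Complete the epoch with the remaining copies of $s_\pm$.

In both cases, separation after $T$ updates gives $-148\gamma^2LT-L/4\le\Phi<-3L/4$. Therefore $T>1/(296\gamma^2)\ge K/330$. ∎

Our algorithms use the centre of gravity method (Levin, 1965; Newman, 1965). Let $\mathcal E$ be the set of positive semidefinite $m\times m$ matrices with diagonal entries at most 1. It is a convex body of dimension $N=m(m+1)/2$, and $G\in\mathcal E$ when $R=1$.

We maintain a convex body $\mathcal V$, initially $\mathcal E$, with centroid $\hat G$. Being an interior point, $\hat G$ is positive definite. A *cut* intersects $\mathcal V$ with a closed half-space whose interior does not contain $\hat G$. By Grünbaum (1960), a cut leaves at most a fraction $1-1/e$ of the volume. Hence, if a translate of $\theta\mathcal E$ survives $T$ cuts, then

$$T\le2.2\,N\ln(1/\theta). \tag{2}$$

We also use the Minkowski–Radon theorem (Bonnesen & Fenchel, 1934): for every $E\in\mathcal V$ there is $E'\in\mathcal V$ with $\hat G=(E+NE')/(N+1)$. Thus

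$$g(\hat G)\ge g(E)/(N+1)\qquad\text{for all }E\in\mathcal V. \tag{3}$$

## 3. The Record-Controlled Perceptron

We now construct learning rates for Rosenblatt's Perceptron. The rule knows $m$. For each presentation it is told the index of the pattern and whether a mistake occurred. Under cyclic presentation, its whole input is therefore the binary sequence of right and wrong answers.

The rule can increase a coefficient only when that pattern is misclassified, and can never decrease one. These moves nevertheless suffice to project a vector onto the cone of weak separators. The rule attempts such projections as though $\hat G$ were the true Gram matrix, and makes a cut whenever the record contradicts this assumption.

The first update has rate 1. The rest of the run is divided into phases.

**Start of a phase.** The rule knows the coefficients $\alpha$ in $a=\sum_k\alpha_ky_k$, since they are sums of its own rates. It expresses the rates of this phase in units in which $\|\alpha\|_1=1$, and sets

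$$g=g(\hat G)\in(0,1],\qquad h_j=(g/8)^j,\qquad\lambda=h_{m+4}.$$

It takes vectors $\hat y_k$ with Gram matrix $\hat G$. Let $\Pi$ be the Euclidean projection onto the cone $\{w:w\cdot\hat y_k\ge0\text{ for all }k\}$.

Each update is either *planned* or *idle*. The $i$-th idle update of the phase has rate $2^{-i}\lambda$. Within the phase, $\alpha$ denotes the starting coefficients plus the planned updates only, and $\hat a=\sum_k\alpha_k\hat y_k$.

**Stage $j=1,2,\dots$ of a phase.** Wait for a mistake, say on pattern $k_j$, and open the stage with a planned update of rate $h_j$. For the resulting $\hat a$, compute the projection and its Kuhn–Tucker multipliers:

$$w_j=\Pi(\hat a)=\hat a+\sum_k\rho_k\hat y_k,\qquad\rho_k\ge0,\qquad\rho_k\,(w_j\cdot\hat y_k)=0. \tag{4}$$

Each pattern with $\rho_k>0$ is owed one planned update of rate $\rho_k$, which it receives at its next mistake. All other mistakes receive idle updates. The stage ends after the first complete epoch without a planned update. Updates still owed are then cancelled.

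**End of a phase.** A presentation of $y_k$ is a *surprise* if

- it is a mistake although $(\hat G\alpha)_k>2\lambda$, or
- it is not a mistake although $(\hat G\alpha)_k<-2\lambda$.

A surprise overrides the instructions above and ends the phase, with an idle update if it was a mistake. We cut $\mathcal V$ by $(E\alpha)_k\le(\hat G\alpha)_k$ in the first case and by the reverse inequality in the second.

**Theorem 2** *With these learning rates, on every separable training set and for every order within the epochs, Rosenblatt's Perceptron completes an epoch without mistakes within*

$$(m+2)^2\Big(1+2.2\,N(m+5)\ln\big(8(N+1)K\big)\Big)=O\big(m^5\log(mK)\big)$$

*epochs.*

**Proof** A common scaling of the patterns does not affect the record, so we assume $R=1$.

*Each completed stage nearly reaches its target.* Let $U$ be the set of patterns still owed an update at the end of stage $j$, and put $r=w_j-\hat a=\sum_{k\in U}\rho_k\hat y_k$. During the last epoch $\hat a$ was constant, and the patterns of $U$ caused neither a mistake nor a surprise. Thus $\hat a\cdot\hat y_k\ge-2\lambda$ for $k\in U$. By (4), $r\cdot w_j=0$. Using (1),

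$$\|r\|^2=-r\cdot\hat a\le2\lambda\sum_{k\in U}\rho_k\le2\lambda\|r\|/\sqrt g .$$

At the end of the stage we therefore have

$$\|w_j-\hat a\|\le2\lambda/\sqrt g\le h_{m+3}. \tag{5}$$

*A phase has at most $m+1$ stages.* Let $2\le j\le m+1$ and $w'=\Pi(w_{j-1}+h_j\hat y_{k_j})$. The vector $w'-w_{j-1}$ is a nonnegative combination of the $\hat y_k$ with total weight at least $h_j$. Since $\Pi$ is firmly nonexpansive and fixes $w_{j-1}$, (1) gives

$$h_j\,\hat y_{k_j}\cdot(w'-w_{j-1})\ge\|w'-w_{j-1}\|^2\ge gh_j^2 .$$

As $\hat y_{k_j}\cdot w_{j-1}\ge0$, we get $\hat y_{k_j}\cdot w'\ge gh_j=8h_{j+1}$. By (5) for stage $j-1$, $\|w_j-w'\|\le h_{j+1}$. Hence

$$\hat y_{k_j}\cdot w_j\ge7h_{j+1},\qquad\|w_j-w_{j-1}\|\le2h_j. \tag{6}$$

At the end of any stage $l$ with $j\le l\le m+1$, (5) and (6) yield

$$\hat y_{k_j}\cdot\hat a\ge7h_{j+1}-2\sum_{i>j}h_i-h_{j+1}\ge3h_{j+1}>2\lambda .$$

A mistake on $k_j$ at such a point is a surprise and cannot open a stage. So $k_2,k_3,\dots$ are distinct, and no stage $m+2$ can open.

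Until an epoch passes without mistakes, a stage together with its waiting period meets at most $m+3$ epochs. A phase therefore meets at most $(m+1)(m+3)+1=(m+2)^2$ epochs.

*There are few phases.* By (6) and $\|w_1\|\le1+h_1$, every $w_j$ has norm at most 2. The coefficients $\alpha$ never exceed those of the latest target $w_j$, so (1) gives $\|\alpha\|_1\le2/\sqrt g$ throughout the phase.

The idle rates sum to at most $\lambda$, so $|a\cdot y_k-(G\alpha)_k|\le\lambda$. Consequently $G$ satisfies the inequality of each cut with slack at least $\lambda$. In particular $G$ remains in $\mathcal V$, and (3) gives $g\ge1/((N+1)K)$ in every phase.

Put $\theta=(8(N+1)K)^{-(m+5)}$, so that $\theta\le h_{m+5}$ in every phase. Entries of matrices in $\mathcal E$ lie in $[-1,1]$. For $E\in(1-\theta)G+\theta\mathcal E$ it follows that

$$|(E\alpha)_k-(G\alpha)_k|\le2\theta\|\alpha\|_1\le4\theta/\sqrt g\le\lambda .$$

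This translate of $\theta\mathcal E$ survives all cuts, so (2) bounds the number of completed phases by $2.2\,N\ln(1/\theta)$. The theorem follows. ∎

**Remark 1** For rational patterns, $\log K$ is polynomial in their bit size by Cramer's rule. Theorem 2 then gives polynomially many updates, each adding a positive multiple of a misclassified pattern. Under the same presentation model, Theorem 1(b) shows that rates controlled by the number of mistakes need exponentially many. Theorem 1(a) shows that the division into epochs cannot be replaced by arbitrary presentation.

## 4. The Record-Controlled Margin Algorithm

The convergence theorems for the Perceptron and MICRA hold whichever misclassified pattern is presented. By Theorem 1(a), a substantially better guarantee of this kind requires changing the coefficients of other patterns too. We therefore consider the following model.

The rule knows only $m$ and $R$. In each *trial* it names coefficients $\alpha\in\mathbb R^m$ and a threshold $C\ge0$. With $a=\sum_k\alpha_ky_k$, an adversary reports one index $k$ such that

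$$a\cdot y_k\le C\|a\|. \tag{7}$$

If there is no such index, the trial is declared a success, which certifies a margin larger than $C$.

A rule able to choose the tested pattern could measure $G$ by bisection. Here it cannot choose, and one persistently misclassified pattern can conceal all the others. We state the algorithm in units where $R=1$.

**Algorithm 1** Record-Controlled Margin Algorithm

> **Initialise:** $\mathcal V=\mathcal E$.
>
> **Repeat:**
> 1. Let $\hat G$ be the centroid of $\mathcal V$, and let the probability vector $\alpha$ minimise $\alpha^T\hat G\alpha$.
> 2. Make a trial with $\alpha$ and $C=\sqrt{\alpha^T\hat G\alpha}$.
> 3. If $k$ is reported, keep those $E\in\mathcal V$ with $2(E\alpha)_k-\alpha^TE\alpha\le C^2$.
> 4. If the trial succeeds, keep those $E\in\mathcal V$ with $\alpha^TE\alpha\ge C^2$.

**Theorem 3** *Let $\gamma_T$ be the largest threshold among the successes in the first $T$ trials, or zero if there are none. Against every adversary,*

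$$\gamma_T^2\ge\gamma^2-R^2\exp\left(-\frac{T}{1.1\,m(m+1)}\right).$$

*In particular, for $0<\delta<1$, a margin of at least $(1-\delta)\gamma$ is attained and certified within $\lceil1.1\,m(m+1)\ln(K/\delta)\rceil$ trials.*

**Proof** Assume $R=1$. The linear functional in step 3 can be written as

$$\ell(E)=2(E\alpha)_k-\alpha^TE\alpha=E_{kk}-(e_k-\alpha)^TE(e_k-\alpha). \tag{8}$$

This is the identity behind the familiar link between margins and enclosing balls (Tsang et al., 2005). Optimality of $\alpha$ gives $(\hat G\alpha)_k\ge C^2$ for every $k$, so $\ell(\hat G)\ge C^2>0$. Steps 3 and 4 are therefore both cuts. For a reported index, (7) gives

$$\ell(G)\le2C\|a\|-\|a\|^2\le C^2 .$$

We have $0\le\gamma_T<\gamma$. Put $s=\gamma-\gamma_T$ and $\theta=\gamma^2-\gamma_T^2=2s\gamma-s^2$. Let $G'$ be the Gram matrix of the shifted patterns $y_k-su$. Since $u\cdot y_k\ge\gamma$,

$$G'_{kk}\le G_{kk}-\theta,\qquad g(G')\ge\gamma_T^2 .$$

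The entries of $e_k-\alpha$ sum to zero, so the shift leaves the last term of (8) unchanged. Thus $\ell(G')\le C^2-\theta$ for every cut made in step 3.

Now let $E\in\mathcal E$. Then $G'+\theta E\in\mathcal E$. This matrix survives every step 3, because $\ell(E)\le1$ by (8). It survives every step 4, because $\alpha^TG'\alpha\ge\gamma_T^2\ge C^2$. Hence $G'+\theta\mathcal E$ survives all $T$ cuts. This shows both that $\mathcal V$ always has an interior and, by (2), that $\theta\le e^{-T/(2.2N)}$. ∎

**Example 1** For the sonar data, Tsampouka and Shawe-Taylor (2007) give $m=104$, $R\simeq3.8121$ and $\gamma\simeq0.00841$. They report about $1.2\cdot10^7$ updates of MICRA and $1.4\cdot10^7$ of aggressive ROMMA to reach margin $0.00837$. Theorem 3 guarantees that margin within $2.1\cdot10^5$ trials, with no parameter to tune. This compares numbers of mistakes only, since a step of Algorithm 1 is computationally far more expensive.

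## 5. Optimality of the Number of Trials

A separating coefficient vector can be described with $O(m\log(mK))$ bits, so one might expect to save a factor of $m$ in Theorem 3. This is impossible. Mere separation requires as many trials, up to a constant, as there are bits in the whole Gram matrix written to precision $1/K$.

**Theorem 4** *There are absolute constants $c>0$, $A$ and $m_0$ with the following property. Let $m\ge m_0$ and $K_0\ge m^A$. For every randomised rule in the model of Section 4, there are $m$ patterns in $\mathbb R^m$ with $R=1$ and $K\le K_0$, and a randomised adversary, such that with probability at least $1/2$ none of the first $cm^2\ln K_0$ trials uses a separating vector.*

The proof combines two obstacles. The rule must explore $\Omega(m)$ independent directions. It can explore a direction only by placing it very near a hidden subspace, at an average cost of $\Omega(m\log K_0)$ trials per direction. The first obstacle adapts the Wishart argument of Braverman et al. (2020). Hiding a problem behind a random null space is an idea of Marsden et al. (2022), who used it to bound memory.

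Throughout, $m$ is sufficiently large, $A\ge110$, and $\epsilon=K_0^{-1/5}\le m^{-22}$. Let $W$ be an $(m-1)\times m$ matrix with independent standard Gaussian entries. Its first $q=\lfloor m/200\rfloor$ rows form $Z$, and the remaining $\nu=m-1-q$ rows form $V$. Put

$$H=V^TV,\qquad S=I-(1-m^{-3})\mathbf 1\mathbf 1^T/m,\qquad y_k=(ZSe_k,\ \epsilon VSe_k,\ \epsilon^2).$$

The symmetric matrix $S$ has eigenvalues $1$ and $m^{-3}$. Call $W$ *good* if

1. all $m-1$ of its singular values lie in $[1/m,m]$;
2. $WSp=0$ for some $p\in[1,2]^m$;
3. $\|SZ^Tx\|\le4\|SZ^Tx\|_1/\sqrt m$ for all $x\in\mathbb R^q$.

Property 3 is a form of Kashin's (1977) inequality. For good $W$ we have $\gamma\ge\epsilon^2$ and $R^2\le m^2+1$, so $K\le K_0$.

We use the following bound of Sankar et al. (2006): the least singular value of an $n\times n$ standard Gaussian matrix is below $t$ with probability at most $2.35\,t\sqrt n$.

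**Lemma 1** *$W$ is good with probability $1-o(1)$.*

**Proof** With probability $1-o(1)$, $\|W\|\le3\sqrt m$ and $\|Z\|\le2\sqrt m$. Applying the bound just quoted to the first $m-1$ columns of $W$ completes property 1.

A unit null vector $b$ of $W$, taken with a random sign, is uniform on the sphere. So $|\mathbf 1\cdot b|\ge1/m$ with probability $1-o(1)$. In that case $S^{-1}b=b+\tau\mathbf 1$ with $|\tau|\ge(m^3-1)/m^2\ge3$. A multiple of this vector lies in $[1,2]^m$, which is property 2.

For unit $x$ we have $\|SZ^Tx\|_1\ge\|Z^Tx\|_1-\|Z\mathbf 1\|$. By symmetrisation and contraction (Ledoux & Talagrand, 1991), the infimum of the right side over $x$ has expectation at least

$$m\sqrt{2/\pi}-2\sqrt{mq}-\sqrt{mq}\ge0.58\,m .$$

This infimum is a $2\sqrt m$-Lipschitz function of $Z$. By Gaussian concentration it exceeds $m/2$ with probability $1-o(1)$. Since $\|SZ^Tx\|\le2\sqrt m$, property 3 follows. ∎

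**Lemma 2** *Fix a subspace $F\subset\mathbb R^m$ of dimension $\nu+1$. Suppose a randomised procedure chooses orthonormal vectors $v_1,\dots,v_q\in F$, and its only information about $V$ is the answer $Hv_j$ received after each choice. With probability at least $0.9-o(1)$, every $v$ in their span satisfies $\|Vv\|\ge\|v\|/m$.*

**Proof** Run the procedure on a Gaussian matrix $V$ with $n\in\{\nu,\nu+1\}$ rows. Define $H_0=H$ and

$$H_j=H_{j-1}-\frac{H_{j-1}v_jv_j^TH_{j-1}}{v_j^TH_{j-1}v_j}.$$

We claim that, given the first $j$ answers, $H-H_j$ is known and $H_j$ has the law of $X^TX$. Here $X$ has $n-j$ independent standard Gaussian rows in the orthogonal complement of $v_1,\dots,v_j$.

For the induction step let $X$ represent $H_{j-1}$, and put $\chi=\|Xv_j\|$ and $f=Xv_j/\chi$. Then $X^Tf=\chi v_j+\zeta$, where $\zeta$ is standard Gaussian in the complement of $v_1,\dots,v_j$. Moreover,

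$$H_{j-1}v_j=\chi(\chi v_j+\zeta),\qquad H_j=X^T(I-ff^T)X .$$

By rotational invariance $\chi$, $\zeta$ and $H_j$ are independent, and $H_j$ has the claimed law.

Thus $n$ affects the conditional law of the $j$-th answer only through a chi-squared variable with $n-j+1$ degrees of freedom. With $\psi=(\ln\Gamma)'$, the relative entropy of $\chi^2_k$ with respect to $\chi^2_{k+1}$ is

$$\ln\Gamma\big(\tfrac{k+1}2\big)-\ln\Gamma\big(\tfrac k2\big)-\tfrac12\psi\big(\tfrac k2\big)\le\tfrac18\psi'\big(\tfrac k2\big)\le\tfrac1k .$$

By the chain rule, the two transcripts have relative entropy at most $q/(\nu-q)\le1/99$. By Pinsker's inequality their total variation distance is below $0.1$.

The event in the lemma is determined by the transcript, since $\|Vv\|^2=v^THv$. For $n=\nu+1$ the restriction of $V$ to $F$ is a square Gaussian matrix, so the event fails with probability at most $2.35/\sqrt m$. ∎

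**Proof of Theorem 4** Let $T=\lfloor cm^2\ln K_0\rfloor$ and condition on the coins of the rule. As long as no trial succeeds, its coefficients are a function of the indices reported so far. We extend this function arbitrarily to all index sequences. We may assume $\alpha\ne0$, since every index is a valid answer to $\alpha=0$.

*Step 1: the adversary.* Scale $\alpha$ so that $\beta=S\alpha$ is a unit vector. Then $\|\alpha\|_1\le m^4$ and

$$a\cdot y_k=r_k+\epsilon^4\,\mathbf 1\cdot\alpha,\qquad r=S(Z^TZ\beta+\epsilon^2H\beta).$$

Call a trial *new* if $\|Z\beta\|\le\epsilon$ and $\beta$ is at distance greater than $\sqrt\epsilon$ from the span of the vectors $\beta$ of earlier new trials. Take the span of the vectors of all new trials up to and including the present trial, and let $\mathcal L$ be its orthogonal projection onto $\ker Z$. With $\beta_{\mathcal L}$ the projection of $\beta$ onto $\mathcal L$, put

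$$\tilde r=S(Z^TZ\beta+\epsilon^2H\beta_{\mathcal L}),\qquad\sigma=\|Z\beta\|+\epsilon^2,\qquad\lambda=m^{-8}\sigma .$$

The adversary reports $k$ with probability $\mu_k$ proportional to $(\tilde r_k+\lambda)^-$, where $x^-=\max\{-x,0\}$. If all these weights vanish, $\mu$ is uniform.

We say the game is *interrupted* at the first trial at which

- (I) the number of new trials reaches $q$, or
- (II) $\mathcal L$ contains a vector with $\|Vv\|<\|v\|/m$.

Until then the adversary uses only $Z$ and the action of $H$ on $\mathcal L$, and $\dim\mathcal L\le q$. Conditioning on $Z$ and applying Lemma 2 with $F=\ker Z$, an interruption of type (II) has probability at most $0.1+o(1)$.

*Step 2: the reports are true mistakes.* Let $W$ be good and consider a trial before any interruption. Write $r=SW^T\xi$ with $\xi=(Z\beta,\epsilon^2V\beta)$, so that $\|r\|\ge m^{-4}\|\xi\|$.

If $\|Z\beta\|>\epsilon$, then $\|\tilde r-r\|\le m^2\epsilon^2\le m^2\epsilon\sigma$ and $\|\xi\|\ge\sigma/2$.

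If $\|Z\beta\|\le\epsilon$, then $\beta$ is within $m\epsilon$ of its projection onto $\ker Z$, and that projection is within $\sqrt\epsilon$ of $\mathcal L$. Hence $\|\beta-\beta_{\mathcal L}\|\le2\sqrt\epsilon$ and $\|\tilde r-r\|\le2m^2\sqrt\epsilon\,\sigma$. Since (II) has not occurred,

$$\|V\beta\|\ge(1-2\sqrt\epsilon)/m-2m\sqrt\epsilon\ge1/(2m),$$

and so $\|\xi\|\ge\sigma/(4m)$.

In both cases, using $\epsilon\le m^{-22}$,

$$|\tilde r_k-r_k|\le\lambda/2,\qquad|a\cdot y_k-r_k|\le\lambda/2,\qquad\|r\|_1\ge m^2\lambda. \tag{9}$$

Property 2 gives $p\cdot r=0$ and thus $\sum_kr_k^-\ge\|r\|_1/3$. Each weight $(\tilde r_k+\lambda)^-$ lies between $r_k^--2\lambda$ and $r_k^-$. The weights therefore sum to at least $\|r\|_1/4$, and

$$\mu_k\le4|r_k|/\|r\|_1. \tag{10}$$

A reported index has $\tilde r_k<-\lambda$, so $a\cdot y_k<0$ by (9). The report is valid for every $C\ge0$, and $a$ does not separate.

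*Step 3: each report is nearly predictable from a coarse copy of $W$.* Partition the good matrices by rounding their entries to multiples of $m^{-11}$. This gives at most $m^{13m^2}$ cells, each of diameter at most $m^{-10}$ in operator norm. Fix a good representative $W_\circ$ of each cell, with associated matrices $Z_\circ$ and $H_\circ$.

For a trial with vector $\beta$, let $\hat r$ be a point of least $\ell_1$ norm in the affine space

$$\{S(Z_\circ^Tx+\epsilon^2H_\circ\beta):x\in\mathbb R^q\}.$$

Define $\pi_k=1/(2m)+|\hat r_k|/(2\|\hat r\|_1)$, with $\pi$ uniform if $\hat r=0$. This distribution depends only on the cell and the earlier reports.

Let $W$ lie in the cell, and consider a trial before any interruption. Let $r_\circ$ be the point of the affine space given by $x=Z\beta$. By (9),

$$\|r-r_\circ\|\le2m^{-9}\sigma\le\|r\|_1/m^2 .$$

Hence $\|\hat r\|_1\le\|r_\circ\|_1\le2\|r\|_1$. Property 3 for $W_\circ$ applies to $r_\circ-\hat r$ and gives $\|r-\hat r\|\le17\|r\|_1/\sqrt m$. Combining (10) with $r_k^2\le2\hat r_k^2+2(r_k-\hat r_k)^2$, we obtain

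$$\sum_k\frac{\mu_k^2}{\pi_k}\le\frac{64}{\|r\|_1^2}\Big(\|\hat r\|_1^2+m\|r-\hat r\|^2\Big)\le64(4+289)<e^{10}. \tag{11}$$

*Step 4: new trials are rare.* For good $W$, let $P_W$ be the law of $T$ indices drawn from $\mu$ before the interruption and from $\pi$ from then on. Let $Q$ be their law when all are drawn from $\pi$. The law $Q$ depends only on the cell. Iterating (11) gives

$$\sum_\omega P_W(\omega)^2/Q(\omega)\le e^{10T},$$

where $\omega$ ranges over index sequences.

Let $\mathcal B_Z$ be the set of sequences for which at least $q$ of the first $T$ trials are new. By the Cauchy–Schwarz inequality,

$$P_W(\mathcal B_Z)\le e^{5T}Q(\mathcal B_Z)^{1/2}. \tag{12}$$

Now fix $\omega$, and with it all the vectors $\beta$, and let $Z$ have its unconditioned Gaussian law. If $\omega\in\mathcal B_Z$, there are $q$ of these vectors, each at distance more than $\sqrt\epsilon$ from the span of its predecessors, and each with $\|Z\beta\|\le\epsilon$. There are at most $2^T$ choices of these trials.

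Fix one choice and a row $z$ of $Z$. Given the preceding products, each $z\cdot\beta$ is Gaussian with variance at least $\epsilon$. It therefore lies in $[-\epsilon,\epsilon]$ with conditional probability at most $\sqrt\epsilon$. As the $q$ rows are independent,

$$\Pr_Z(\omega\in\mathcal B_Z)\le2^T\epsilon^{q^2/2}.$$

The same bound holds for $\mathbb E_Z\,Q(\mathcal B_Z)$, for each fixed cell. We integrate (12) over each cell, apply Jensen's inequality and sum over the cells. The probability that $W$ is good and an interruption of type (I) occurs within $T$ trials is then at most

$$m^{13m^2}e^{6T}\epsilon^{q^2/4}\le K_0^{\,(13/A+6c-10^{-6})m^2}.$$

This is $o(1)$ for $c=10^{-7}$ and $A=10^8$.

Altogether, with probability at least $0.9-o(1)$, $W$ is good and none of the first $T$ trials is interrupted. By averaging, some fixed good $W$ gives no interruption with probability at least $1/2$ over the coins of the rule and the adversary. After an interruption, the actual adversary answers in any truthful way. Step 2 completes the proof, since rescaling the patterns to $R=1$ preserves $K$ and every sign. ∎

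**Remark 2** Consider training sets with $K\le K_0$, where $m\ge m_0$ and $K_0\ge m^A$. By Theorems 3 and 4, the optimal worst-case number of trials is $\Theta(m^2\log K_0)$. This holds both for separation and for attaining a fraction $1-1/K_0$ of the maximum margin. In this regime, a nearly optimal hyperplane costs only a constant factor more mistakes than an arbitrary separating one.

## 6. Conclusions

Learning rates controlled by the number of mistakes leave the Perceptron exponential in the worst case, whereas rates controlled by their record make its number of updates polynomial. When all coefficients may be changed, the record yields geometric convergence to the maximum margin against any choice of reported mistakes. At small margins the resulting number of trials is optimal up to a constant.

These results count updates and trials. The rules compute centroids and solve quadratic programs, and we make no claim of practical speed. We have not optimised the constants in Theorem 4. Three questions remain open: the best power of $m$ in Theorem 2, the optimal number of trials when $K$ is a small power of $m$, and whether the factor $m^2$ can be reduced for patterns of low dimension.
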